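# Bandits with heavy-tailed delayed conversions: a square-root law and the price of adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with delayed conversions, a pending reward cannot be told apart from a zero. Manegueu, Vernade, Carpentier and Valko (2020) showed that arm-dependent delays with tails bounded by $m^{-\alpha}$ force regret $T^{1-\alpha}$. We show that this rate is caused by irregular tails and can be beaten for the usual heavy-tailed laws. We determine the minimax regret, up to logarithmic factors, over nonparametric classes that contain these laws, their mixtures, and arbitrary perturbations of order $m^{-\rho}$. When $\rho\ge(1+\alpha)/2$, the delay term falls from $T^{1-\alpha}$ to at most $T^{1-\sqrt\alpha}$. For mixtures of Pareto laws the exact exponent traces a cycloid, and regret $\tilde O(\sqrt T)$ is attainable if and only if $\alpha\ge0.2077\ldots$ We also characterize the rates that a single algorithm can attain when the class is unknown.

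## 1 Introduction

An advertiser is told when a customer buys, but is never told that a customer has decided against buying. If slow products are also the profitable ones, counting the conversions seen so far ranks the products incorrectly.

Manegueu et al. (2020) studied this problem assuming only that each delay exceeds $m$ with probability at most $m^{-\alpha}$. For $\alpha<1/2$, their algorithm `PatientBandits` has regret $\tilde O(K^\alpha T^{1-\alpha})$, and they prove a lower bound of order $T^{1-\alpha}$. The lower bound places an atom of mass $T^{-\alpha}$ at the horizon, where nothing in the data announces it.

The usual models of heavy-tailed waiting times behave differently: late conversions continue a pattern that is visible among the early ones. A learner could therefore forecast the missing conversions. This is easy within one parametric family, but a population of customers is an unknown mixture that follows a model only approximately. We ask how much forecasting gains in that case, and how much of the gain survives when $\alpha$ is unknown.

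**Contributions.** We work with delay tails that are analytic in $\log m$ up to an arbitrary remainder $m^{-\rho}$. The case $\rho=\alpha$ contains the original model.

- We find the *minimax regret*, up to logarithmic factors, jointly in the horizon, the number of arms, the delay scale, $\alpha$ and $\rho$ (Theorems 2 and 3). For a fixed number of arms and a fixed scale, it is polynomially smaller than $T^{1-\alpha}$ whenever $\alpha<1/2$ and $\rho>\alpha$.
- We give a *necessary and sufficient condition* for a profile of rates to be attainable without knowing the class (Theorem 4). Unknown tail indices have a polynomial price, but an exponent of order $\sqrt\alpha$ remains attainable.
- Forecasting can be made *safe*. One algorithm is minimax for regular tails and keeps the rate $T^{1-\alpha}$ if only the tail bound holds (Corollary 2).

The table gives the exponent of $T$ in the minimax regret.

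| $\alpha$ | Tail bound only | $\rho=(1+\alpha)/2$ | Pareto mixtures |
|---|---|---|---|
| 0.05 | 0.950 | 0.776 | 0.749 |
| 0.1 | 0.900 | 0.684 | 0.648 |
| 0.2 | 0.800 | 0.553 | 0.509 |
| 0.3 | 0.700 | 0.500 | 0.500 |

## 2 Bandits with delayed conversions

There are $K\ge2$ arms and a known horizon $T\ge K$. Pulling arm $I_t$ at round $t$ draws a fresh reward–delay pair $(C_t,D_t)\in[0,1]\times\mathbb N$ from the law of that arm. At each later round $t+m$ the learner sees only $C_t\mathbf 1\{D_t\le m\}$. With $\mu_i$ the mean reward of arm $i$, the regret is
$$\bar R_T=T\max_i\mu_i-\mathbb E\sum_{t\le T}\mu_{I_t}.$$

For a given law, let $H(m)=\mathbb E[C\mathbf 1\{D>m\}]$ be the reward still outstanding at age $m$.

**Assumption 1 (regular tails).** Let $\alpha>0$, $\rho\in[\alpha,\infty]$ and $\sigma\ge1$. A law belongs to $\mathcal H(\alpha,\rho,\sigma)$ if there is a function $G$, holomorphic on $\{\operatorname{Re}s>0\}$, such that
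$$|G(s)|\le e^{-\alpha\operatorname{Re}s},\qquad \big|H(m)-G(\log(m/\sigma))\big|\le(\sigma/m)^\rho\quad\text{for all integers }m>\sigma .$$
An instance belongs to the class if every arm does. The function $G$ is unknown and depends on the arm.

The classes are closed under mixtures. They grow when $\alpha$ or $\rho$ decreases, and when $\sigma$ increases (shift $G$). In the following examples $D$ is independent of $C$.

- *Tail bound only.* If $\mathbb P(D>m)\le m^{-\alpha}$, the law is in $\mathcal H(\alpha,\alpha,1)$, with $G=0$.
- *Pareto mixtures.* If each customer has a Pareto delay with a personal index $a\ge\alpha$, then $\mathbb P(D>m)=\mathbb E[(\sigma/m)^a]$. The law is in $\mathcal H(\alpha,\infty,\sigma)$ for any distribution of $a$.
- *Classical laws.* Suppose $\mathbb P(D>m)=\sum_jc_j(\sigma/m)^{a_j}$ for $m>\sigma$, with $a_j\ge\alpha$ and $\sum_j|c_j|\le M$, where $M\ge1$. Then the law is in $\mathcal H(\alpha,\infty,\sigma M^{1/\alpha})$. This covers Lomax, Burr, log-logistic, Fréchet, inverse gamma and positive stable delays, rounded up.
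- *Second-order Pareto laws.* Tails $cm^{-a}+O(m^{-\rho})$ with $a\ge\alpha$ are in $\mathcal H(\alpha,\rho,\sigma)$ for a constant $\sigma$.

**Remark 1.** A two-sided tail bound, as in Assumption 2 of Manegueu et al., does not allow forecasting. Let $\Delta=T^{-\alpha}/8$, and compare a Bernoulli law with $\mu=1/2$ and $H(m)=m^{-\alpha}/4$ to the law obtained by adding mass $\Delta$ with delay tail $\min\{1,(T/m)^\alpha\}$. Both have $\mathbb P(D>m)\in[0.4m^{-\alpha},m^{-\alpha}]$, and they generate the same observations up to the horizon.

Throughout, $\Lambda=\log(eT)$ and $\log_+=\max(\log,0)$. The symbol $\lesssim$ hides a constant depending only on the tail indices. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\Lambda$. We may and do assume that $T$ exceeds a sufficiently large constant.

## 3 Related work

**Bandits with reported outcomes.** When every outcome is eventually reported, delays cost an additive term (Joulani et al., 2013). Lancewicki et al. (2021) express this term through quantiles and allow reward-dependent delays. See Schlisselberg et al. (2026) and Han (2026) for recent developments. These results do not address our question, because here zeros are never reported.

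**Bandits with censored conversions.** The model comes from Chapelle (2014). Vernade et al. (2017) assume a known delay law shared by all arms. Manegueu et al. (2020) remove both assumptions. They also estimate $\alpha$ by an extreme-value method, and use the estimate to widen their confidence intervals. We use the observed tail to move the centre of the interval.

**Extrapolation.** In survival analysis, $1-\mu$ is a cure rate. Escobar-Bach and Van Keilegom (2019) and Beirlant et al. (2025) estimate it under insufficient follow-up by extreme-value extrapolation. Second-order Pareto conditions appear in Hall and Welsh (1984) and, for bandit rewards, in Carpentier and Valko (2014).

Our analytic tools have classical roots. Interpolation by Blaschke products is standard in optimal recovery (Osipenko, 2000; Trong and Truong, 2008), and our nodes are a variant of weighted Fekete points (Saff and Totik, 1997). Demanet and Townsend (2019) and Brown and Grabovsky (2024) obtain power laws for noisy analytic continuation. The latter authors' exponent $\frac2\pi\arcsin(1/x)$ is the total mass of the kernel in (1) below. A related square-root gain occurs in support-size estimation (Wu and Yang, 2019).

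**Adaptation.** Polynomial prices of adaptation are known for unknown smoothness (Locatelli and Carpentier, 2018; Hadiji, 2019) and unknown reward moments (Genalti and Metelli, 2026). Our adaptive algorithm intersects intervals in the manner of Lepski (1990). Our two-class exponent plays the role of the between-class modulus of Cai and Low (2004).

## 4 The `ForecastBandits` algorithm

**The exponent.** Fix $\alpha$, $\rho$ and a third index $\beta\ge\alpha$. The index $\beta$ describes the actual decay of the tail, which sets the noise level. It equals $\alpha$ except in Section 6. For $\ell,L\ge0$, to be read as the logarithms of the sample size and of the observation window, put
$$\varphi(s)=\min\Big\{\rho s,\ \frac{\ell+\beta s}2\Big\},$$
omitting the first entry if $\rho=\infty$. Thus $e^{-\varphi(s)}$ is the larger of the remainder and the sampling noise at log-age $s$. Define
$$F(w)=\alpha Lw+\frac2\pi\int_0^1\frac{w}{w^2+y^2}\,\varphi\big(L\sqrt{1-y^2}\big)\,dy,\qquad \Psi^\beta_{\alpha,\rho}(\ell,L)=\min\Big\{\frac\ell2,\ \inf_{w>0}F(w)\Big\}.\tag{1}$$
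We will use the elementary integrals
$$\frac2\pi\int_0^1\frac{w\,dy}{w^2+y^2}=\frac2\pi\arctan\frac1w,\qquad \frac2\pi\int_0^1\frac{w\sqrt{1-y^2}}{w^2+y^2}\,dy=\sqrt{1+w^2}-w.\tag{2}$$

The function $\Psi$ has the following properties.

- **(P1)** It is concave, nondecreasing and positively homogeneous in $(\ell,L)$. Also, $\ell/2-\Psi$ is nondecreasing in $\ell$, and $\Psi(\ell,0)=0$.
- **(P2)** For $L>0$, $\min\{\ell/2,\alpha L\}\le\Psi\le\rho L$.
- **(P3)** For $0\le L'<L$, $\Psi(\ell,L')\ge\Psi(\ell,L)-\ell(L-L')/(2L)$.

Property (P1) and the upper bound in (P2) are read off from (1). If $\alpha L\le\ell/2$, then $\varphi(s)\ge\alpha s$ on $[0,L]$, and (2) gives $F\ge\alpha L$. Monotonicity in $L$ completes (P2). Finally, (P1) gives $\Psi(\ell,L')\ge(L'/L)\Psi(\ell,L)$, which implies (P3).

**A confidence interval that forecasts the tail.** Suppose we have $n$ independent pulls of one arm, each at least $W$ rounds old, where $n\le W\le T$. Set
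$$\ell=\log n,\qquad \sigma_0=\sigma\Lambda^8,\qquad L=\log(W/\sigma_0)-1.$$
Appendix B constructs a set $Z\subset(0,L)$ of at most $\Lambda^2$ nodes, independent of the data, for which the ages $m_z=\sigma_0e^z$ are integers. Let
$$B(s)=\prod_{z\in Z}\frac{s-z}{s+z},\qquad x_j=L+1+j\log2,\qquad E=\sum_{j\ge0}e^{-\alpha x_j}B(x_j),$$
$$a_z=\frac{e^{\alpha z}}{B'(z)}\sum_{j\ge0}\frac{2x_j}{x_j^2-z^2}\,e^{-\alpha x_j}B(x_j).$$
Let $\hat p_0$ be the sample mean of $C\mathbf 1\{D\le W\}$, and $\hat p_z$ that of $C\mathbf 1\{m_z<D\le2m_z\}$. These are observable because $2m_z<W$. With $\eta=3\Lambda/n$, put
$$\hat\mu=\hat p_0+\sum_{z\in Z}a_z\hat p_z,\qquad \mathrm{rad}=2E+e^{-\rho L}+2\sqrt\eta+\sum_{z\in Z}|a_z|\Big(2e^{-\rho z}+2\sqrt{\eta\hat p_z}+\eta\Big).\tag{3}$$
The interval is $I=[\hat\mu-\mathrm{rad},\hat\mu+\mathrm{rad}]\cap[0,1]$. In two degenerate cases, listed in Appendix B, we take $I=[0,1]$.

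**Theorem 1.** *Let $\sigma_1=e^2\sigma\Lambda^8$ and $L_W=\log_+(W/\sigma_1)$. With probability at least $1-2\Lambda^2T^{-3}$, both of the following hold.*

1. *If the law is in $\mathcal H(\alpha,\rho,\sigma)$, then $\mu\in I$.*
2. *If $H(m)\le2(\sigma/m)^\beta$ for all $m>\sigma$, and either $\beta=\alpha$ or $n\ge W^\beta$, then*
$$|I|\le c_\alpha\Lambda^5\exp\big(-\Psi^\beta_{\alpha,\rho}(\log n,L_W)\big),$$
*where $c_\alpha$ depends only on $\alpha$ and is nonincreasing.*

The proof is in Appendices A and B. The outstanding reward is a sum over unobserved dyadic ranges of ages, and each term is interpolated from the observed ranges. The interpolation error is at most $2E$. The nodes are chosen so that the amplified noise is also $\tilde O(E)$.

**The algorithm.** Good forecasts need old samples, even for arms that deserve few pulls. The algorithm therefore plays an incumbent arm while its exploratory samples age.

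> **Algorithm 1: `ForecastBandits`**
>
> **Input:** $\alpha,\rho,\sigma,T,K$. Choose any arm as the incumbent.
>
> **For** blocks $j=0,1,\dots$, until round $T$:
>
> 1. Set $W=2^jK$ and make all arms active.
> 2. **For** stages $k=0,\dots,j$, each lasting $2W$ rounds:
>    - Pull each active arm $n=2^k$ times. Then pull the incumbent until the stage ends.
>    - From these $n$ samples, compute the endpoints $\mathrm{LCB}_i,\mathrm{UCB}_i$ of $I$ for each active arm, with $\beta=\alpha$. If $I$ is empty, set both to $0$.
>    - Let the *leader* be an active arm with the largest LCB. Deactivate every other arm whose UCB is below the leader's LCB.
> 3. Make the last leader the incumbent.

## 5 Analysis of `ForecastBandits`

Fix $\alpha>0$ and $\varepsilon\in(0,1]$. The next two theorems hold uniformly over $\rho\in[\alpha,\infty]$, $2\le K\le T$ and $1\le\sigma\le T^{1-\varepsilon}$. Write
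$$\mathcal R=\sigma+T\exp\Big(-\Psi^\alpha_{\alpha,\rho}\big(\log\tfrac TK,\ \log\tfrac T\sigma\big)\Big).$$

**Theorem 2.** *On every instance in $\mathcal H(\alpha,\rho,\sigma)$, `ForecastBandits` has $\bar R_T=\tilde O(\mathcal R)$.*

**Theorem 3.** *Every algorithm has $\bar R_T=\tilde\Omega(\mathcal R)$ on some instance in $\mathcal H(\alpha,\rho,\sigma)$ with Bernoulli rewards and reward-independent delays. If $\rho=\infty$, the delays can be taken to be Pareto mixtures.*

The proofs are in Appendices C and D. The exponent has a closed form in the main cases.

**Corollary 1.** *For fixed $K$ and $\sigma$, the minimax regret is $\tilde\Theta(T^{1-b(\alpha,\rho)})$, where $b(\alpha,\rho)=\Psi^\alpha_{\alpha,\rho}(1,1)$. For $\alpha\ge1/2$, $b=1/2$. For $\alpha<1/2$:*

1. *If $\rho\le(1+\alpha)/2$, then $b=\min\{1/2,\sqrt{\alpha(2\rho-\alpha)}\}$.*
2. *If $\rho=\infty$, then*
$$b=\min\Big\{\frac12,\frac{\theta+\sin\theta}\pi\Big\},\qquad\text{where }\ \alpha=\frac2\pi(1-\cos\theta),\quad 0<\theta<\frac\pi2.$$
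*Hence $b=1/2$ exactly when $\alpha\ge\alpha^\star=0.2077\ldots$, the index whose angle solves $\theta^\star+\sin\theta^\star=\pi/2$.*
3. *If $\rho\ge(1+\alpha)/2$, then $\min\{1/2,\sqrt\alpha\}\le b\le2\sqrt{\alpha/\pi}$.*

*Proof.* In case 1, $\varphi(s)=\rho s$ on $[0,1]$. By (2), $F(w)=\rho\sqrt{1+w^2}-(\rho-\alpha)w$, whose infimum is $\sqrt{\rho^2-(\rho-\alpha)^2}$.

For $\rho=\infty$ and $L=1$, (2) gives
$$F(\cot\theta)=\frac{\ell\theta}\pi+\frac\alpha2\cot\frac\theta2+\frac{\beta-\alpha}2\tan\frac\theta2.\tag{4}$$
With $\ell=1$ and $\beta=\alpha$, this is minimized where $\alpha=\frac4\pi\sin^2(\theta/2)$, which gives case 2.

Case 3 follows from monotonicity in $\rho$, using $\cot(\theta/2)\le2/\theta$ at $\theta=\sqrt{\pi\alpha}$. ∎

## 6 Adaptation to $\alpha$ and $\rho$

In this section $K$ is fixed and $\sigma=1$. Let $\mathcal U\subset\mathbb R$ be compact, possibly finite. Let $\mathcal H_u=\mathcal H(\alpha_u,\rho_u,1)$, where $\alpha_u\in(0,1/2]$ and $\rho_u\ge\alpha_u$ are nondecreasing in $u\in\mathcal U$. The classes are nested, and larger $u$ is easier.

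Call a continuous nondecreasing profile $r:\mathcal U\to[0,1/2]$ *attainable* if one algorithm has worst-case regret at most $T^{1-r_u+o(1)}$ on $\mathcal H_u$ for every $u$.

### 6.1 The attainable profiles

**Theorem 4.** *The profile $r$ is attainable if and only if*
$$r_u\le\Psi^{\alpha_v}_{\alpha_u,\rho_u}(1+r_u-r_v,\ 1)\qquad\text{for all }u\le v.\tag{5}$$
*When (5) holds, `Adapt-ForecastBandits` below has regret $\tilde O(T^{1-r_u})$ on every $\mathcal H_u$.*

Condition (5) expresses an exploration budget. On an instance in $\mathcal H_v$, an arm with gap $T^{-r_u}$ can be pulled about $T^{1+r_u-r_v}$ times. These pulls must rule out the possibility that it is a better arm from the harder class $\mathcal H_u$. The proof is in Appendix E.

### 6.2 The adaptive algorithm

For each integer $j\ge0$, keep the smallest $u$ with $r_u\ge j/\Lambda$, if there is one. This leaves at most $\Lambda$ indices. For retained indices $u\le v$, let $I_{u,v}$ be the interval of Theorem 1 with $(\alpha,\rho,\beta)=(\alpha_u,\rho_u,\alpha_v)$. Put
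$$J_u=\bigcap_{u'\le u,\ v'\ge u'}I_{u',v'},\qquad \mathrm{pen}_u=\Lambda^{10}W^{-r_u}.$$
`Adapt-ForecastBandits` is Algorithm 1 with
$$\mathrm{UCB}=\max_{u:J_u\ne\emptyset}(\max J_u-\mathrm{pen}_u),\qquad \mathrm{LCB}=\min_{u:J_u\ne\emptyset}(\min J_u+\mathrm{pen}_u).$$
If every $J_u$ is empty, both are set to $0$. The penalty stops exploration on behalf of a class once the possible loss is within the regret allowed for that class.

### 6.3 Consequences

**Corollary 2.**

1. *(Polynomial price.) Let $\alpha<\beta\le\alpha^\star$. No algorithm attains the minimax exponent on both $\mathcal H(\alpha,\infty,1)$ and $\mathcal H(\beta,\infty,1)$.*
2. *(The square root survives.) Fix $\rho\ge3/4$ and $\alpha_0>0$. One algorithm has regret $\tilde O(T^{1-r(\alpha)})$ on $\mathcal H(\alpha,\rho,1)$ for all $\alpha\in[\alpha_0,1/2]$, where*
$$r(\alpha)=\tfrac12\min\big\{1,\ \alpha+\sqrt{\alpha^2+2\alpha}\big\}\ge\sqrt{\alpha/2}.$$
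3. *(Safety.) Fix $\alpha\le1/2$ and $\rho\ge\alpha$. One algorithm has regret $\tilde O(T^{1-b(\alpha,\rho)})$ on $\mathcal H(\alpha,\rho,1)$, and regret $\tilde O(T^{1-\alpha})$ whenever all arms satisfy $\mathbb P(D>m)\le m^{-\alpha}$.*

*Proof.* 1. Let $b,b'$ be the two minimax exponents and $\theta<\theta'\le\theta^\star<\pi/3$ their angles. Evaluating the objective that defines $b$ at $\theta'$ gives
$$b'-b\ge\frac{\beta-\alpha}2\cot\frac{\theta'}2>\frac{\sqrt3}2(\beta-\alpha).$$
By convexity, $\tan(\theta/2)\le\sqrt3\,\theta/\pi$ on $[0,\pi/3]$. Hence (4) yields
$$\Psi^\beta_{\alpha,\infty}(1+b-b',1)\le b-(b'-b)\frac\theta\pi+\frac{\beta-\alpha}2\tan\frac\theta2<b,$$
so (5) fails.

2\. Let $\kappa=1+r(\alpha)-r(\beta)\in[1/2+r(\alpha),1]$. With $\ell=\kappa$, we have $\varphi(s)\ge(\kappa+\alpha)s/2$ on $[0,1]$. The computation in case 1 of Corollary 1 gives $\Psi\ge\min\{\kappa/2,\sqrt{\alpha\kappa}\}$. This is at least $r=r(\alpha)$, because $r\le1/2$ and $r^2\le\alpha(1/2+r)$.

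3\. Take the classes $(\alpha,\alpha)$ and $(\alpha,\rho)$, with exponents $\alpha$ and $b$. Since $1+\alpha-b\ge2\alpha$, (5) follows from (P2) and the definition of $b$. ∎

## 7 Discussion

**High traffic.** A round is one customer, so the scale $\sigma$ counts the customers served during a typical delay and can be large. If $\sigma=T^{1-\varepsilon}$ and $K$ is fixed, then $\mathcal R$ is of order $\sigma+T^{1-b(\varepsilon\alpha,\varepsilon\rho)}$. Moderate tail indices then behave like small ones. For $\alpha=1/2$ and $\sigma=\sqrt T$, the minimax regret is $\tilde\Theta(T^{3/4})$ when $\rho=\alpha$ and $\tilde\Theta(\sqrt T)$ for Pareto mixtures.

**Parameters and limitations.** Only an upper bound on $\sigma$ is needed. In Theorem 2, any fixed unknown scale is covered, for large $T$, by the input $\sigma=\Lambda$. The logarithmic factors are large and have not been optimized, and we make no claim about performance at moderate horizons. Theorem 4 is proved for nested classes and fixed $K$.

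## 8 Conclusion

The cost of censored delays depends on the regularity of their tails as well as on their weight. For mixtures of the usual heavy-tailed laws, forecasting replaces the exponent $\alpha$ by one of order $\sqrt\alpha$, and the gain tolerates polynomially small model errors. Formula (1) gives both the minimax rate and the limits of adaptation. Sharp logarithmic factors, and adaptation between classes that are not nested, remain open.

## Appendix A. An extremal Blaschke product

One construction gives both the estimator and the hard instances. Let $1\le L\le\Lambda$ and $\delta=\Lambda^{-8}$. A *grid* is a $\delta$-separated set $\Gamma\subset[1/\Lambda,L-\delta]$ that comes within $4\delta$ of every point of $[1/\Lambda,L]$. For $x>L$, let $w_x=\sqrt{x^2/L^2-1}$.

**Lemma 1.** *Suppose $\alpha L\le\ell/2$ and $\beta L\le\ell\le\Lambda$, and put $\Phi(s)=\varphi(s)-\alpha s$. Every grid contains a set $Z$, with $|Z|\le\Lambda^2$, whose product $B(s)=\prod_{z\in Z}\frac{s-z}{s+z}$ satisfies the following, for an absolute constant $c$:*

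- **(a)** $|B'(z)|\ge e^{-\Phi(z)}/(2z)$ for $z\in Z$;
- **(b)** $|B(s)|\le c\,e^{-\Phi(s)}$ for $1/\Lambda\le s\le L$;
- **(c)** $c^{-1}\Lambda^{-11}e^{-F(w_x)}\le e^{-\alpha x}B(x)\le c\,e^{-F(w_x)}$ for $x>L$.

*Proof.* On $(0,L]$, the function
$$\Phi(s)=\min\{(\rho-\alpha)s,\ \ell/2-(\alpha-\beta/2)s\}$$
is concave and takes values in $[0,\Lambda]$. Moreover $s\Phi(s)$ is nondecreasing, since $\ell/2-(2\alpha-\beta)s\ge\ell/2-\alpha L\ge0$. These facts give $|\Phi'(s)|\le\Phi(s)/s\le\Lambda/s$.

**Step 1: the nodes.** Let $k(s,t)=\log\left|\frac{s+t}{s-t}\right|$, which is positive for $s,t>0$. Among all subsets of $\Gamma$, choose $Z$ to maximize
$$\sum_{z\in Z}\Phi(z)-\sum_{\{z,z'\}\subset Z,\ z\ne z'}k(z,z').$$
Put $V(s)=-\log|B(s)|=\sum_{z\in Z}k(s,z)$. Neither removing nor adding a point improves the objective, so
$$\sum_{z'\in Z\setminus\{z\}}k(z,z')\le\Phi(z)\quad(z\in Z),\qquad V(s)\ge\Phi(s)\quad(s\in\Gamma).\tag{6}$$
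The first inequality is (a).

Two points in an interval $[t,2t]$ have $k\ge\log3>1$. By (6), such an interval contains at most $\Lambda+1$ nodes. Hence $N=|Z|\le(\Lambda+1)(2\log_2\Lambda+1)\le\Lambda^2$.

**Step 2: from the grid to the segment.** Let $J\subset[1/\Lambda,L]$ be an interval of length $\Lambda^{-3}$. On $J$, both $\Phi$ and $\sum_z\log(s+z)$ vary by at most $1$.

Let $P(s)=\prod_z(s-z)$. Markov's polynomial inequality gives
$$\max_J|P'|\le2N^2\Lambda^3\max_J|P|\le2\Lambda^7\max_J|P|.$$
Every point of $J$ is within $8\delta$ of $\Gamma\cap J$, and $16\delta\Lambda^7\le1/2$. Therefore $\max_J|P|\le2\max_{\Gamma\cap J}|P|$. Together with (6), this proves (b) with constant $2e^2$.

**Step 3: an upper bound on $V$.** Let $\delta_1=\Lambda^{-10}$ and $M=5+\log(2\Lambda^{11})$. We claim that
$$V(s)\le\Phi(s)+M+\sum_{z\in Z}\log_+\frac{\delta_1}{|s-z|}\qquad(0<s\le L).\tag{7}$$
This is clear if $Z$ is empty.

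Suppose $|s-z|\le\delta_1$ for a node $z$. Between $z$ and $s$, each $k(\cdot,z')$ with $z'\neq z$ has derivative at most $4/\delta$ in absolute value. Their sum therefore changes by at most $4N\delta_1/\delta\le4$, while $\Phi$ changes by at most $1$. Since $k(s,z)\le\log(2\Lambda/|s-z|)$, (6) gives (7). In particular, $V-\Phi\le M$ at the points $z\pm\delta_1$.

Away from the nodes, $V-\Phi$ is convex, because $\partial_s^2k(s,z)=(s-z)^{-2}-(s+z)^{-2}>0$. So $V-\Phi\le M$ between consecutive neighbourhoods. The same holds to the left of the first one, since $V(0)=0$ and $\Phi\ge0$.

Finally, let $s\ge s'=\max Z+\delta_1$. On this range $sV(s)=\sum_z2s\operatorname{artanh}(z/s)$ is decreasing and $s\Phi(s)$ is nondecreasing. Thus $V(s)\le(s'/s)(\Phi(s')+M)\le\Phi(s)+M$, which proves (7).

**Step 4: beyond the segment.** Let $\omega_x$ be the image of the measure $\frac2\pi\frac{w_x}{w_x^2+y^2}dy$ on $(0,1)$ under $y\mapsto L\sqrt{1-y^2}$. Its mass is at most $1$. Since $w/(w^2+y^2)\le1/(2y)$, its density is at most $1/(L-s)$.

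We claim that $V(x)=\int V\,d\omega_x$. For $\operatorname{Re}w>0$, put $S(w)=L\sqrt{1+w^2}$, and let $y_z=\sqrt{1-z^2/L^2}$. Then
$$k(S(w),z)=2\log|S(w)+z|-\log|w+iy_z|-\log|w-iy_z|-2\log L.$$
The three functions inside the moduli are holomorphic with positive real part. They are therefore outer, which means that their log-moduli are the Poisson integrals of their boundary values. At $w=iy$ with $|y|>1$, $S$ is imaginary and $k=0$. With $|y|<1$, $S=L\sqrt{1-y^2}$. Since $S(w_x)=x$, the claim follows.

In (7), the sum integrates against $\omega_x$ to at most $N\cdot2\delta_1\cdot2/\delta\le4$. For a lower bound, use (b) on $[1/\Lambda,L]$. On $(0,1/\Lambda)$, use $V\ge0$, $\Phi\le\Lambda$ and $\omega_x((0,1/\Lambda))\le2/\Lambda$. We obtain
$$-5\le V(x)-\int\Phi\,d\omega_x\le M+4.$$
By (2), $\int s\,d\omega_x=x-Lw_x$, so $\alpha x+\int\Phi\,d\omega_x=F(w_x)$. This proves (c). ∎

## Appendix B. Proof of Theorem 1

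**Step 1: choice of $Z$.** Use the first of the following cases that applies.

- If $L<1$, take $I=[0,1]$. Then $L_W=0$ and both claims are trivial.
- If $\alpha L\ge\ell/2$, take $Z=\emptyset$ and $B=1$.
- If $\beta L>\ell$, take $I=[0,1]$. Here $\beta\ne\alpha$ and $n<W^\beta$, so claim 2 is vacuous.
- Otherwise, take $Z$ from Lemma 1, using the following grid.

The positive points $\log(m/\sigma_0)$, $m\in\mathbb N$, have spacing at most $1/\sigma_0\le\delta$. Choose one in each interval $[1/\Lambda+2j\delta,\ 1/\Lambda+(2j+1)\delta]$ contained in $[1/\Lambda,L-\delta]$. These points form a grid.

**Step 2: the favourable event.** Let $\hat p$ be an average of $n$ i.i.d. variables in $[0,1]$ with mean $p$. The Chernoff–Hoeffding bound and the inequality $\mathrm{kl}(x,p)\ge(\sqrt x-\sqrt p)^2$ give
$$\mathbb P\big(|\sqrt{\hat p}-\sqrt p|>\sqrt\eta\big)\le2e^{-n\eta}\le T^{-3}.$$
We work on the event that no such deviation occurs for $\hat p_0$ or any $\hat p_z$. Writing $p_0,p_z$ for their expectations, we then have
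$$|\hat p_0-p_0|\le2\sqrt\eta,\qquad |\hat p_z-p_z|\le2\sqrt{\eta\hat p_z}+\eta\le2\sqrt{\eta p_z}+3\eta.\tag{8}$$

**Step 3: coverage.** Let $G_0(s)=G(s+\log(\sigma_0/\sigma))$, and put
$$f(s)=G_0(s)-G_0(s+\log2),\qquad g(s)=e^{\alpha s}f(s).$$
The function $g$ is holomorphic near the closed right half-plane, and $|g|\le2$ on that half-plane. For $x>L$, integrate
$$\frac{g(\zeta)}{B(\zeta)}\cdot\frac{2x}{\zeta^2-x^2}$$
around a large right half-disc. The contribution of the arc tends to zero, and $|B|=1$ on the imaginary axis. The residue theorem gives
$$\Big|\frac{g(x)}{B(x)}-\sum_{z\in Z}\frac{2x\,g(z)}{B'(z)(x^2-z^2)}\Big|\le\frac1{2\pi}\int_{\mathbb R}\frac{4x\,dy}{x^2+y^2}=2.$$
Multiply by $e^{-\alpha x}B(x)$ and sum over $x=x_j$. Since $\sum_jf(x_j)=G_0(x_0)$,
$$\Big|G_0(x_0)-\sum_za_zf(z)\Big|\le2E.$$
Assumption 1 gives $|H(W)-G_0(x_0)|\le e^{-\rho L}$ and $|p_z-f(z)|\le2e^{-\rho z}$. Since $\mu=p_0+H(W)$, these bounds and (8) give $|\hat\mu-\mu|\le\mathrm{rad}$.

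**Step 4: length.** Write $\Psi=\Psi(\ell,L)$, which is at least $\Psi(\ell,L_W)$. By (P2) and $\Psi\le\ell/2$, we have $e^{-\rho L}+2\sqrt\eta\lesssim\Lambda e^{-\Psi}$.

If $\alpha L\ge\ell/2$, then $E\le e^{-\ell/2}/(1-2^{-\alpha})$, and the proof is complete.

Otherwise, Lemma 1(c) bounds each term of $E$ by $ce^{-\Psi}$. The $j$th term is also at most $2^{-\alpha j}$. Splitting the sum at $j=\ell/\alpha$ gives $E\lesssim\Lambda e^{-\Psi}$.

Since $x_j-z\ge1$, Lemma 1(a) gives $|a_z|\le4\Lambda Ee^{\varphi(z)}$. Also $p_z\le2e^{-\beta z}$ and $\beta z\le\ell$. By (8), the factor multiplying $|a_z|$ in (3) is therefore $\lesssim\Lambda e^{-\varphi(z)}$. Summing over at most $\Lambda^2$ nodes gives $\mathrm{rad}\lesssim\Lambda^5e^{-\Psi}$. The constant depends on $\alpha$ only through $1/\alpha$ and $1/(1-2^{-\alpha})$. ∎

## Appendix C. Proof of Theorem 2

The following lemma allows some slack in the confidence bounds, which is needed for adaptation.

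**Lemma 2.** *Suppose that for each block, with window $W$, there are numbers $p\ge0$ and $d(n)\ge0$ such that all bounds computed from $n$ samples satisfy*
$$\mu_i-p\le\mathrm{UCB}_i\le\mu_i+d(n),\qquad \mu_i-d(n)\le\mathrm{LCB}_i\le\mu_i+p.$$
*Let $Q_W=Wp+K\max_{n\le W/K}nd(n)$. Then the sum of the gaps of the arms pulled is $O(\Lambda^3(K+\max_WQ_W))$, where the maximum is over windows $W\le T$.*

*Proof.* Let $\mu^{(k)}$ be the best active mean in stage $k$. If an arm with that mean is deactivated, its UCB is below the leader's LCB, so the leader has mean at least $\mu^{(k)}-2p$. The leader stays active. Hence $\mu^{(k)}\ge\max_i\mu_i-2kp$.

The leader's LCB is at least $\mu^{(k)}-d(2^k)$. So the leader has mean at least $\mu^{(k)}-d(2^k)-p$, and every other survivor has mean at least $\mu^{(k)}-2d(2^k)$. Every survivor of stage $k$ thus has gap at most $2d(2^k)+(2k+1)p$.

Exploration therefore costs at most $K$ in stage $0$ and at most $(2k+5)Q_W$ in stage $k+1$. The last leader of block $j$ has gap at most $(2j+3)Q_W/W$, and it is the incumbent for at most $4W(j+2)$ rounds. Block $0$ costs at most $2K$. Every block that starts has $W\le T$, so there are $O(\Lambda)$ blocks with $O(\Lambda)$ stages each. Summing proves the lemma. ∎

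Given the past, the exploratory samples of an arm in a stage are i.i.d. They are at least $W$ rounds old when used. The algorithm computes at most $T$ intervals, or $T\Lambda^2$ in the adaptive version. So the event that some application of Theorem 1 fails contributes $O(1)$ to the regret.

Outside this event, Lemma 2 applies with $p=0$ and $d(n)=c_\alpha\Lambda^5e^{-\Psi(\log n,L_W)}$. By (P1), $nd(n)$ is nondecreasing, so
$$Q_W\lesssim\Lambda^5\,W\exp\big(-\Psi(\log(W/K),L_W)\big).$$
For $W\le\max\{\sigma_1,K\}$, the right side is at most $\Lambda^5\max\{\sigma_1,K\}$. On the remaining range, its logarithm is convex in $\log W$ by (P1), so it is maximized at an endpoint. Hence
$$\max_WQ_W\lesssim\Lambda^5\Big(\sigma_1+K+Te^{-\Psi(\log(T/K),L_T)}\Big).$$
By (P3), replacing $L_T$ by $\log(T/\sigma)$ costs a factor of at most $(e^2\Lambda^8)^{1/(2\varepsilon)}$. Finally, $K\le\sqrt{KT}\le\mathcal R$. ∎

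## Appendix D. Proof of Theorem 3

A density $q$ on $(0,\infty)$ with mass $\mu\in(0,1]$ defines a law as follows. Draw $C\sim\mathrm{Bernoulli}(\mu)$, draw $S$ independently with density $q/\mu$, and set $D=\lceil\sigma e^S\rceil$. Then $H(m)=\int_{\log(m/\sigma)}^\infty q$ for $m>\sigma$.

Let $L=1+\log(T/\sigma)$. Define $O=S$ if $C=1$ and $S\le L-1$, and $O=\varnothing$ otherwise. Everything a pull reveals before the horizon is a function of $O$. For lower bounds we may give $O$ to the learner immediately.

**Lemma 3.** *Let $1\le n\le eT$ and $\ell=\log n$. Assume $\beta=\alpha$ or $\beta L\le\ell$. There is $\Delta_0\gtrsim\Lambda^{-13}\exp(-\Psi^\beta_{\alpha,\rho}(\ell,L))$ with the following property. For every $0<\Delta\le\Delta_0$, there are laws $P_0\in\mathcal H(\beta,\infty,\sigma)$ and $P_1\in\mathcal H(\alpha,\rho,\sigma)$, with means $1/2$ and $1/2+\Delta$, whose observations satisfy $\mathrm{KL}(P_0^O,P_1^O)\le1/(16n)$.*

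*Proof.* **Step 1: a hidden perturbation.** If $\alpha L\ge\ell/2$, put $f=0$. In this case $\Psi=\ell/2$ by (P2). Otherwise, take $B$ from Lemma 1, for any grid, and put
$$f(s)=e^{-\alpha s}\,\frac{B(s+1)}{s+2}.$$
Then $f\ge0$ on $[L-1,\infty)$. By Lemma 1(b) and the monotonicity of $\varphi$, $|f(s)|\lesssim e^{-\varphi(s)}$ on $[0,L-1]$.

Let $s_1$ be the largest $s\in[0,L-1]$ with $\rho s\le(\ell+\beta s)/2$, or $s_1=0$ if $\rho=\infty$. Then
$$|f(s)|\lesssim e^{-\rho s}\ \text{ on }(0,s_1),\qquad |f(s)|\lesssim n^{-1/2}e^{-\beta s/2}\ \text{ on }(s_1,L-1).\tag{9}$$
Choose a constant $A\ge1$ with $\int_{s_1}^{L-1}|f|\le(A-1)n^{-1/2}$. Define
$$h(s)=f(s)\mathbf 1\{s>s_1\}+An^{-1/2}\beta e^{-\beta s},\qquad q_0(s)=\tfrac\beta2e^{-\beta s},\qquad q_1=q_0+\gamma h,$$
where $0<\gamma\le\gamma_0=c_0/\sqrt\Lambda$ and $c_0$ is a small constant.

Whenever $f\neq0$ we have $\beta L\le\ell$, so the second bound in (9) is $\lesssim e^{-\beta s}$. For small $c_0$ it follows that $q_1\ge q_0/2$. Since $|f(s)|\le e^{-\alpha s}$, we also have $\int q_1\le3/4$. Let $P_0,P_1$ be the laws defined by $q_0,q_1$.

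**Step 2: membership.** Clearly $P_0\in\mathcal H(\beta,\infty,\sigma)$. The rational function $B(\zeta)/(1+\zeta)$ has its poles in the left half-plane and vanishes at infinity. It is thus the Laplace transform of a real function $\psi$, and Plancherel's identity gives $\|\psi\|_2^2=1/2$. Consequently
$$f(s)=\int_\alpha^\infty ae^{-as}\,\nu(da),\qquad \nu(da)=a^{-1}e^{-(a-\alpha)}\psi(a-\alpha)\,da.\tag{10}$$
By Cauchy–Schwarz, $\nu$ has total variation at most $1/(2\alpha)$. If $f=0$, take $\nu=0$. Now
$$\int_s^\infty q_1=\Big[\big(\tfrac12+\gamma An^{-1/2}\big)e^{-\beta s}+\gamma\int e^{-as}\nu(da)\Big]-\gamma\int_s^{\max(s,s_1)}f.$$
For small $c_0$, the bracket is holomorphic and bounded by $e^{-\alpha\operatorname{Re}s}$ on the right half-plane. By (9), the last term is at most $e^{-\rho s}$ in absolute value. So $P_1\in\mathcal H(\alpha,\rho,\sigma)$.

**Step 3: information.** Bound the KL divergence by the $\chi^2$ divergence. Using $q_1\ge q_0/2$, $P_1(O=\varnothing)\ge1/4$ and (9),
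$$\mathrm{KL}(P_0^O,P_1^O)\le2\gamma^2\int_0^{L-1}\frac{h^2}{q_0}+4\gamma^2\Big(\int_0^{L-1}h\Big)^2\lesssim\frac{\gamma^2\Lambda}n.$$
This is at most $1/(16n)$ for small $c_0$.

**Step 4: the gap.** The means differ by $\gamma\int h$, and
$$\int h\ge n^{-1/2}+\int_{L-1}^\infty f.$$
If $\Psi=\ell/2$, this is at least $e^{-\Psi}$. Otherwise choose $x>L$ with $F(w_x)\le\Psi+1$. Since $F(w_x)=\alpha x+\int\Phi\,d\omega_x\ge\alpha x$, we have $x\lesssim\Lambda$. The function $B$ increases on $[L,\infty)$, so Lemma 1(c) gives
$$\int_{x-1}^xf\ge\frac{e^{-\alpha x}B(x)}{x+2}\gtrsim\Lambda^{-12}e^{-\Psi}.$$
Set $\Delta_0=\gamma_0\int h$. Smaller gaps are obtained by decreasing $\gamma$. ∎

**Proof of the theorem.** Apply Lemma 3 with $\beta=\alpha$, $n=T/K$ and $\Delta=\Delta_0$. When all arms have law $P_0$, some arm $i$ is pulled at most $T/K$ times in expectation. Change the law of that arm to $P_1$.

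By the chain rule, the two histories have KL divergence at most $1/16$. By Pinsker's inequality, their total variation distance is below $1/4$. In the new instance, arm $i$ is therefore pulled at most $3T/4$ times in expectation, and $\bar R_T\ge\Delta_0T/4$. By (P3), replacing $L$ by $L-1$ changes $\Psi$ by at most $1/(2\varepsilon)$. This gives the second term of $\mathcal R$.

If $\rho=\infty$, add $\gamma\int ae^{-as}\nu_-(da)$ to both $q_0$ and $q_1$, where $\nu_-$ is the negative part of $\nu$. By (10), both laws become Pareto mixtures with indices at least $\alpha$, and their means stay below $3/4$ for small $c_0$. The gap is unchanged and the bound of Step 3 still holds. The same argument therefore applies to Pareto mixtures.

For the first term of $\mathcal R$, give a uniformly random arm reward $1$ and all other arms reward $0$, with Pareto delays of scale $\sigma$ and index $\alpha$. No conversion is seen in the first $\lfloor\sigma\rfloor$ rounds. The average regret is at least $\lfloor\sigma\rfloor/2$. ∎

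## Appendix E. Proof of Theorem 4

For $u\le v$, write $\Psi_{uv}=\Psi^{\alpha_v}_{\alpha_u,\rho_u}$ and $\kappa=1+r_u-r_v\in[1/2,1]$.

**Step 1: necessity.** Suppose that $r$ is attainable and that (5) fails for $u\le v$. Choose $0<\xi<r_u-\Psi_{uv}(\kappa,1)$.

Apply Lemma 3 with $(\alpha,\rho,\beta)=(\alpha_u,\rho_u,\alpha_v)$ and $n=2T^\kappa$. Its hypothesis holds because $\alpha_v\le1/2\le\kappa$. By (P1) and (P3), $\Delta_0\ge T^{-\Psi_{uv}(\kappa,1)-o(1)}$. For large $T$ we may therefore take $\Delta=T^{\xi-r_u}$.

In instance A, arm 1 is Bernoulli with mean $(1+\Delta)/2$ and has Pareto delays of index $\alpha_v$. All other arms have law $P_0$. Instance B is the same, except that arm 2 has law $P_1$. Then A is in $\mathcal H_v$ and B is in $\mathcal H_u$.

Let $N_1$ be the number of pulls of arm 1. The guarantee on A gives
$$\mathbb E_A[T-N_1]\le\frac2\Delta\,T^{1-r_v+o(1)}=T^{\kappa-\xi+o(1)}.$$
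This is both $o(n)$ and $o(T)$. So the KL divergence between the two histories tends to zero, and $N_1\ge T/2$ with probability tending to one under both instances. In B, arm 1 has gap $\Delta/2$. The regret on B is thus at least $(1/4-o(1))T^{1-r_u+\xi}$, a contradiction.

**Step 2: the penalized bounds.** Now assume (5). Every class is contained in a retained class whose exponent is smaller by at most $1/\Lambda$, and $T^{1/\Lambda}\le e$. It suffices to treat an instance in a retained class $\mathcal H_v$. All indices below are retained ones. As in Appendix C, we work on the event that every application of Theorem 1 succeeds.

Consider an arm with mean $\mu$. Since the classes are nested, $\mu\in J_u$ for every $u\le v$. The term $u=v$ in the definitions gives
$$\mathrm{UCB}\ge\mu-\mathrm{pen}_v,\qquad \mathrm{LCB}\le\mu+\mathrm{pen}_v.$$
For $u>v$ we have $J_u\subset J_v$. Hence both $\mathrm{UCB}-\mu$ and $\mu-\mathrm{LCB}$ are at most
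$$\mathrm{pen}_v+\max_{u\le v}\big(|J_u|-\mathrm{pen}_u\big)_+.\tag{11}$$

**Step 3: the exploration budget.** Fix $u\le v$. For $\sqrt W\le n\le W$, apply Theorem 1 to $I_{u,v}\supset J_u$ and use (P3):
$$|J_u|\le c_{\alpha_u}\Lambda^5\sqrt{\sigma_1}\;e^{-\Psi_{uv}(\log n,\log W)}\le\Lambda^{10}e^{-\Psi_{uv}(\log n,\log W)}.$$
The last inequality holds for large $T$, because $\sqrt{\sigma_1}=e\Lambda^4$ and $\alpha_u\ge\alpha_{\min\mathcal U}>0$. By (5) and homogeneity, $\Psi_{uv}(\kappa\log W,\log W)\ge r_u\log W$. There are three ranges of $n$.

- If $n\ge W^\kappa$, then $|J_u|\le\mathrm{pen}_u$.
- If $\sqrt W\le n<W^\kappa$, then (P1) gives $n|J_u|\le\Lambda^{10}W^{\kappa-r_u}=\Lambda^{10}W^{1-r_v}$.
- If $n<\sqrt W$, then $n|J_u|\le\sqrt W\le W^{1-r_v}$.

So (11) is at most $d(n)=\mathrm{pen}_v+\Lambda^{10}W^{1-r_v}/n$. Lemma 2 applies with $p=\mathrm{pen}_v$ and $Q_W\le(K+2)\Lambda^{10}W^{1-r_v}$. It gives $\bar R_T=\tilde O(T^{1-r_v})$. ∎
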